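# Provable Reversal of the Low-Frequency Bias of In-Context Learning under Nearly Balanced Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

When a language model reads a random walk on a graph, its word representations come to resemble the smoothest eigenvectors of the graph. Yang, Tanaka and Hu (2025) derived this low-frequency bias from the assumption that attention is asymptotically balanced over the neighbors of each word. We determine how far that assumption can be relaxed. On the $m\times m$ torus, let every attention weight carry a relative error below $\eta$, which may change from layer to layer. If $\eta<1/(3m)$, the bias survives up to an error $3\eta m$. If $\eta\ge 2000/m$, a stack of such layers can implement, up to translation and scale, *every* orientation-preserving linear map of the vocabulary, including the identity and high-pass filters. This holds exactly for odd $m$. For even $m$ it holds to any accuracy on all modes but the checkerboard. On general graphs, we show that confining attention to the edges prevents this universality only on paths and rings. We also show that a share of unstructured attention comparable to the largest spectral gap always produces it. On the $4\times4$ grid of the original experiments, a share of one quarter is enough.

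## 1 Introduction

A basic question about in-context learning (ICL) is how a prompt reshapes the internal representations of a language model. Park et al. (2025) found a clean instance: if the prompt is a random walk on a graph of words, the leading principal components of the hidden states draw the graph.

Yang, Tanaka and Hu (2025) explained this by a *double convergence*. As the context grows, each attention layer acts on the words through a fixed averaging matrix. As the depth grows, the product of these matrices suppresses all but the lowest graph frequencies.

Their argument assumes both that attention goes to the right words and that it is divided among them in asymptotically exact proportions. Their experiments test the first property and find it for about 72% of the attention mass. One would like a robust theorem, in which a small error in the weights costs a small error in the conclusion. Failing that, one would expect small errors to mix only nearby low frequencies, so that the representations remain smooth.

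We show that both expectations fail, and we locate the failure. The reason is a mechanism that we call **gap closing**.

1. **One gap at a time.** A small perturbation of a layer moves its eigenvalues only slightly, but it can make two consecutive eigenvalues meet.
2. **All gaps together.** If every consecutive pair can be made to meet, each by its own perturbation, then some product of perturbed layers is a multiple of the identity. Averaging can then be undone by further averaging.

Our contributions are the following.

1. We find the tolerance of the low-frequency bias on the torus with $c$ words up to an absolute constant. It is $\Theta(c^{-1/2})$. Below this scale the bias is stable, and above it the layers are universal, apart from one mode when the torus is bipartite (Theorems 5 and 6). The same threshold applies to independent random errors (Corollary 7).
2. We classify the graphs on which attending to the right words is enough to prevent universality. They are the paths and the rings (Theorem 4).
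3. We bound, for every graph, the share of unstructured attention that makes the layers universal (Theorem 3).

Section 2 reviews related work and Section 3 fixes the model. Section 4 states the gap-closing criterion, Section 5 gives the main results, and Section 6 interprets them. All proofs are in the appendix.

## 2 Background

**In-Context Learning of Representations.** The attention maps of Yang et al. (2025) generalize the induction heads of Olsson et al. (2022). Later work has examined whether models use the learned geometry (Lepori et al., 2026) and which mechanisms produce it (Kowalyshyn et al., 2026). Xu and Fang (2026) prove a long-context limit in which hidden states depend only on the current token. We know of no result on how accurate the attention weights must be.

**Products of Averaging Matrices.** Wu et al. (2023) show that graph attention with layer-dependent weights contracts all representations to a common vector. Our layers do so too. We study the shape of the remainder, which is what principal component analysis displays. Suitable value matrices are known to prevent smoothing (Dovonon et al., 2024), but we use none. Costello and Egerstedt (2013) show that local time-varying rules on a connected graph compute every linear map of positive determinant. Their weights may have either sign, so each step can be run backward. Ours are positive and may be confined to a tiny neighborhood of a fixed diffusion.

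**Closing Spectral Gaps.** The idea of permuting eigendirections until a product becomes scalar comes from Bonatti, Díaz and Pujals (2003); see also Bochi and Bonatti (2012). Part (a) of our Theorem 2 is a version of their argument, and it also belongs to the theory of semigroups with interior (San Martin and Tonelli, 1995). Eden, Kalantarov and Zelik (2011) exchange consecutive modes of a parabolic equation using perturbations with no locality or sign constraint.

Closest to our torus result is Rowan (2025). He uses a bounded incompressible drift to move one solution of the advection–diffusion equation to ever higher frequencies, alternating between the two coordinate axes. We also play one axis against the other. Our perturbations need not be incompressible, and they control the entire transfer operator of the lattice, up to the top of its spectrum. The new work is to show that the gaps can be closed within the constraints that attention imposes, and at the optimal scale.

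## 3 Preliminaries

We write $[c]=\{1,\dots,c\}$, $\mathbf e_x$ for the standard basis vectors, and $\mathbf 1$ for the all-ones vector. Stochastic means row-stochastic. The eigenvalues $\lambda_1(g),\lambda_2(g),\dots$ of a linear map are listed with multiplicity, by non-increasing modulus. The group $GL^+$ consists of the maps with positive determinant.

### 3.1 Data Generation

Let $\mathcal G$ be a connected simple graph on $c\ge5$ words, and write $x\sim y$ for adjacency. As in Yang et al. (2025), the prompt $x_1,x_2,\dots$ lists the vocabulary once and then follows a stationary random walk. Its stationary distribution is $\pi_x\propto\deg x$. Let $F_{y,k}$ count the occurrences of $y$ among the first $k$ tokens, and put
$$w_{xy}=\pi_x\pi_y1_{\{x\sim y\}},\qquad d_x=\sum_yw_{xy},\qquad P_{xy}=w_{xy}/d_x .$$

The matrix $I-P$ is self-adjoint for $\langle f,g\rangle=\sum_xd_xf_xg_x$. With $N=c-1$, let
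$$0=\omega_0<\omega_1\le\dots\le\omega_N\le2$$
be its eigenvalues, the *frequencies*, and fix orthonormal eigenvectors $\phi_0,\dots,\phi_N$. If $\mathcal G$ is bipartite, then $\omega_N=2$ is simple and $\phi_N$ is the *checkerboard*, which takes opposite constant values on the two sides. Define
$$H=\operatorname{span}(\phi_1,\dots,\phi_N)\cong\mathbb R^c/\mathbb R\mathbf 1,\qquad H'=\operatorname{span}(\phi_1,\dots,\phi_{N-1}).$$
A matrix $K$ with constant row sums induces a map $\bar K$ on $H$.

### 3.2 Model Architecture

We use the model of Yang et al. (2025) with the identity as feedforward map, which satisfies their hypotheses. The input is $v^{(0)}_k=z^{(0)}_{x_k}\in\mathbb R^d$, and
$$v_k^{(\ell)}=\sum_{j\le k}a^{(\ell)}_{kj}v_j^{(\ell-1)},$$
where each attention map $(a^{(\ell)}_{kj})$ is given, lower triangular and stochastic.

**Definition 1.** An attention map is *nice* if $\sum_{i\le j}a_{ki}\le\psi j/k$ for some $\psi$ and all $j\le k$. A nice map has **kernel** $K\in\mathbb R^{c\times c}$ if, for every word $y$,
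$$\sum_{j\le k}a_{kj}1_{\{x_j=y\}}-K_{x_ky}\longrightarrow0\qquad(k\to\infty).$$

Niceness is the notion of Yang et al., and the next lemma is a qualitative form of their context-wise convergence. Let $Z^{(0)}\in\mathbb R^{c\times d}$ have rows $z_x^{(0)}$.

**Lemma 1.** *Almost surely, every stochastic matrix is the kernel of an attention map. Moreover, if the layers have kernels $K_1,\dots,K_L$, then $v_k^{(L)}-z^{(L)}_{x_k}\to0$, where the $z^{(L)}_x$ are the rows of*
$$Z^{(L)}=K_L\cdots K_1Z^{(0)}.$$

The self and neighbor connections of Yang et al. contribute $\rho_AI+\rho_BP$ to the kernel. Their other two types, uniform attention and attention sinks, add a common vector to all words, so we omit them. We assume $\rho_A>\rho_B>0$, which makes the layer a low-pass filter with positive gains. The first inequality is automatic with a residual connection, which adds $1$ to $\rho_A$. After normalization, the **balanced kernel** is
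$$K^0=(1-\beta)I+\beta P,\qquad 0<\beta<1/2 .$$

Let $\bar Z$ be the column-wise projection of $Z$ to $H$. Write $\bar Z=X+Y$, where $X$ is the component in $\operatorname{span}(\phi_1,\dots,\phi_q)$. Using the Frobenius norm associated with $\langle\cdot,\cdot\rangle$, put
$$R_q(Z)=\|Y\|/\|X\| .$$
In this notation, the low-frequency bias of Yang et al. says that $R_q(Z^{(L)})\to0$ under balanced kernels, provided that $\omega_q<\omega_{q+1}$ and $X\neq0$ initially.

### 3.3 Methodology Outline

Like Yang et al., we send the context length to infinity first. The ratio $R_q$ ignores translation and scale, so the object to understand is the set of products $\bar K_L\cdots\bar K_1$ up to positive multiples. We reduce this to a separate question for each spectral gap. We then answer those questions for three relaxations of balance.

## 4 Gap Closing

**Definition 2.** For a connected graph on $[c]$, let $\mathcal A$ be the affine space of matrices with row sums $1$ that vanish off its edges and the diagonal. A **class** is a nonempty relatively open set $\Omega\subset\mathcal A$ of invertible stochastic matrices. Its semigroup is
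$$S=\{a\bar K_L\cdots\bar K_1:\ a>0,\ L\ge1,\ K_\ell\in\Omega\}.$$
We write $S^\circ$ and $\operatorname{cl}S$ for its interior and closure in $\operatorname{End}(H)$.

**Definition 3.** A class is **universal** if $S\supseteq GL^+(H)$. It is **nearly universal** if $\operatorname{cl}S$ contains the map $T\oplus0$ on $H'\oplus\mathbb R\phi_N$ for every $T\in GL^+(H')$.

Thus a universal class realizes every map of positive determinant exactly, with one stack that works for all input embeddings. A nearly universal class does so to any accuracy, after discarding the single highest mode. Every universal class is nearly universal.

**Definition 4.** For $1\le q\le N-1$, **gap $q$ closes** if some $g\in S^\circ$ satisfies $|\lambda_q(g)|=|\lambda_{q+1}(g)|$.

**Theorem 2.** *Let $\Omega$ be a class.*

*(a) If gaps $1,\dots,N-1$ close, then $\Omega$ is universal.*

*(b) If gaps $1,\dots,N-2$ close, $\mathcal G$ is bipartite and $K^0\in\Omega$, then $\Omega$ is nearly universal.*

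Different gaps may be closed by unrelated layers. The size of perturbation needed is therefore set by the hardest single gap, and it does not accumulate across the spectrum.

## 5 Layer-wise Universality

**Attention Maps.** We consider three classes.

1. *Partly unstructured attention.* Fix $\rho_A>\rho_B>0$ and $\rho_U>0$ with sum $1$. The class $\Omega_{\rm free}$ consists of the invertible matrices $\rho_AI+\rho_BP+\rho_UQ$, where $Q$ is stochastic with positive entries.
2. *Attention on the edges.* The class $\Omega_{\rm edge}$ consists of the stochastic $K$ with all $K_{xx}>1/2$ and, for $x\ne y$, with $K_{xy}>0$ exactly when $x\sim y$.
3. *Nearly balanced attention.* The class $\Omega_\eta$ consists of the $K\in\Omega_{\rm edge}$ with $|K_{xy}-K^0_{xy}|<\eta K^0_{xy}$ whenever $K^0_{xy}>0$.

For small $\eta$, the last class amounts to an $O(\eta)$ error in the attention logits of the self and neighbor connections.

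### 5.1 Main Results

Let $\Gamma=\max_{1\le q<N}(\omega_{q+1}-\omega_q)$.

**Theorem 3.** *If $\rho_U>\rho_B\Gamma$, then $\Omega_{\rm free}$ is universal. The $4\times4$ grid has $\Gamma<1/3$, and the $m\times m$ grid has $\Gamma\le2\pi/(m-5)$ for $m\ge7$.*

Removing the unstructured part altogether helps only in one dimension.

**Theorem 4.** *(a) If $\mathcal G$ is a path or a ring, then $\Omega_{\rm edge}$ is not nearly universal.*

*(b) On every other graph, $\Omega_{\rm edge}$ is nearly universal, and it is universal if and only if $\mathcal G$ is not bipartite. The same holds for its subclass $\Omega_1$.*

Some balance is therefore necessary. The next theorem gives an amount that is sufficient.

**Theorem 5.** *Suppose that $\omega_q<\omega_{q+1}$ and*
$$\kappa:=\frac{4\eta\sqrt{2\omega_{q+1}}}{\omega_{q+1}-\omega_q}<1 .$$
*Suppose also that $R_q(Z^{(0)}a)<1$ for some $a\in\mathbb R^d$, as is the case when the input embeddings are affinely independent. Then every sequence of kernels in $\Omega_\eta$ satisfies $\limsup_LR_q(Z^{(L)})\le\kappa$.*

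Our main theorem shows that on the torus this bound has the right order, and that the bias fails completely beyond it. The lowest nonzero frequency of the torus has multiplicity four, so we take $q=4$.

**Theorem 6.** *Let $\mathcal G$ be the $m\times m$ torus with $m\ge4$, and let $0<\beta<1/2$.*

*(a) If $\eta<1/(3m)$ and $Z^{(0)}$ is as in Theorem 5, then every sequence of kernels in $\Omega_\eta$ satisfies*
$$\limsup_{L\to\infty}R_4(Z^{(L)})\le3\eta m .$$

*(b) If $\eta\ge2000/m$, then $\Omega_\eta$ is universal for odd $m$ and nearly universal for even $m$.*

By Theorem 4(b), the distinction between odd and even $m$ cannot be removed.

## 6 Discussion About the Theoretical Results

### 6.1 What Can a Nearly Balanced Stack Output?

Take a large odd torus, so that the permitted error $2000/m$ is as small as we like. The target $T=I$ returns the original word embeddings up to translation and scale, so none of their pretrained geometry is lost. The target $T=(\bar K^0)^{-r}$ is a high-pass filter of any desired strength.

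The target may also be a power of the balanced kernel of a *different* graph on the same words. The model then attends only along the true edges, with almost exactly the right weights, and draws the other graph.

### 6.2 What Does the 72% Measurement Establish?

Yang et al. measure the share of attention that falls on self, neighbor and sink connections. On their $4\times4$ grid, Theorem 3 gives a universal class in which this share is at least 75%. Theorem 4 gives a nearly universal class in which it is 100%.

Their theorem for balanced attention and their observations of trained models are unaffected. But this statistic alone cannot connect the two. One also has to measure how the attention is divided among words.

### 6.3 Must the Errors Be Fine-Tuned?

They must be tuned to hit a given target. No tuning is needed to destroy the limit.

**Corollary 7.** *Let $\Omega$ be nearly universal, $q\le N-2$ and $\bar Z^{(0)}\ne0$. If the kernels are independent and uniform on $\Omega$, then $\limsup_LR_q(Z^{(L)})=\infty$ almost surely.*

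For random errors on the torus and affinely independent embeddings, the upper limit of $R_4$ is thus below $1$ when $\eta<1/(3m)$ and infinite when $\eta\ge2000/m$. The depths at which the ratio is large may be very rare.

### 6.4 Why Is the Threshold $1/m$?

Informally, a drift of size $\eta$ can shift the frequency of a wave with wavenumber $\alpha$ by about $\eta\alpha$. On a ring of length $m$, the next frequency is about $\alpha/m$ away. The wavenumber cancels, so the same $\eta\approx1/m$ reaches the next frequency everywhere in the spectrum. On a single ring, the oscillation structure keeps these frequencies in order. On the torus, a horizontal wave can pass a vertical one.

## 7 Summary

On the torus with $c$ words, the low-frequency bias tolerates relative attention errors of order $c^{-1/2}$ and no more. Beyond that order, the layers can produce essentially any linear transformation of the vocabulary. On general graphs, neither correct support nor a large structured share can replace balance.

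These results concern what the assumptions allow, in the same iterated limit as the original theorem. We do not claim that trained models realize our constructions. We give no bound on their depth, and the scale factor of the output may be very small. The constants in Theorem 6 are not optimized, and the sharp tolerance for grids with boundary remains open.

## A Proofs of the Results on Gap Closing

### A.1 Proof of Lemma 1

Work on the almost sure event that $F_{y,k}/k\to\pi_y$ for all $y$. Given $K$, put $a_{kk}=1$ for $k\le c$. For $k>c$, let row $k$ be the softmax over $j\le k$ of the logits $\log(K_{x_kx_j}/\pi_{x_j})$. The word $y$ then receives weight proportional to $K_{x_ky}F_{y,k}/\pi_y$, which after normalization is $K_{x_ky}+o(1)$. Also $a_{kj}\le1/F_{x_j,k}\le\psi/k$ with $\psi=\sup_{k>c,\,y}k/F_{y,k}<\infty$. So the map is nice and has kernel $K$.

For the second claim, suppose that $v_j-z_{x_j}\to0$. A nice map gives vanishing weight to any fixed initial segment, so $\sum_ja_{kj}(v_j-z_{x_j})\to0$. By Definition 1, $\sum_ja_{kj}z_{x_j}=\sum_yK_{x_ky}z_y+o(1)$. Induction on the layers completes the proof. ∎

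### A.2 The Interior of the Semigroup

We use the following standard fact (Jurdjevic and Sussmann, 1972).

**(F)** If a set of real $k\times k$ matrices generates $\mathfrak{gl}_k$ as a Lie algebra, then every element of $GL_k^+$ is a finite product of exponentials of real multiples of them.

Put $E_{xy}=\mathbf e_x(\mathbf e_y-\mathbf e_x)^\top$. Multiplication by an invertible map is open. Hence $S^\circ$ is stable under multiplication by $S$ on either side, as well as under positive scaling.

**Lemma 8.** *For every class there is $L_0$ such that all products of length at least $L_0$ lie in the closure of $S^\circ$. In particular, $S^\circ\ne\emptyset$.*

*Proof.* For distinct $x,y,z$ we have $[E_{xy},E_{yz}]=E_{xz}-E_{xy}$. By connectedness, the $E_{xy}$ on edges generate all matrices with zero row sums. So the $\bar E_{xy}$ on edges generate $\mathfrak{gl}(H)$. For an edge,
$$\exp(tE_{xy})=I+(1-e^{-t})E_{xy}\in\mathcal A .$$
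By (F), $GL^+(H)$ is covered by the images of the polynomial maps
$$\Phi_L:\mathcal A^L\to\operatorname{End}(H),\qquad\Phi_L(K_1,\dots,K_L)=\bar K_L\cdots\bar K_1 .$$

By Sard's theorem, some $\Phi_{L_0}$ has surjective differential at some point. Padding with identity matrices gives such a point for every $L\ge L_0$. Since $\Phi_L$ is polynomial, these points are dense in $\mathcal A^L$, and hence in $\Omega^L$. Those in $\Omega^L$ are mapped into $S^\circ$. ∎

Say that $g$ **rotates at $q$** if $\lambda_q(g)$ and $\lambda_{q+1}(g)$ are non-real conjugates and no other entry of the eigenvalue list has their modulus. This is an open condition on $g$.

**Corollary 9.** *If an element of $\operatorname{cl}S$ rotates at $q$, then gap $q$ closes.*

*Proof.* By openness, some $g\in S$ rotates at $q$. So does $g^k$ for infinitely many $k$, because two consecutive powers of a non-real number cannot both be real. Apply Lemma 8 to such a power and use openness again. ∎

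### A.3 Proof of Theorem 2

Call an ordered basis $f$ of $H$ *sorted* if some $g\in S^\circ$ satisfies $gf_i=\gamma_if_i$ with $\gamma_1>\dots>\gamma_N>0$.

**Step 1. If gap $q$ closes, some sorted basis remains sorted when its vectors $q$ and $q+1$ are exchanged.**

Start with $g\in S^\circ$ having $|\lambda_q|=|\lambda_{q+1}|$. Powers and small perturbations stay in $S^\circ$. In a real block triangular form of $g$, each $2\times2$ diagonal block can be taken to be a scaled rotation. Move its angle slightly into $\pi\mathbb Q$. A power of the result has only positive eigenvalues, and it retains the tie.

Triangularize this power with non-increasing diagonal. Perturb the diagonal so that the only tie is at positions $q,q+1$. Replace the block at those positions as follows:
$$\begin{pmatrix}\gamma&b\\0&\gamma\end{pmatrix}\longrightarrow\begin{pmatrix}\gamma&b'\\-\epsilon b'&\gamma\end{pmatrix}.$$
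Here $b'\neq0$ is close to $b$, and $\epsilon>0$ is small and chosen so that $\gamma+i|b'|\sqrt\epsilon$ has argument in $\pi\mathbb Q$.

All eigenvalues are now distinct. A further power is therefore diagonalizable over $\mathbb R$, with positive eigenvalues whose only tie is at $q,q+1$. Keep its eigenbasis and break the tie in either direction.

**Step 2. If $f$ and $f'$ are sorted, some element of $S^\circ$ maps $\mathbb Rf_i$ to $\mathbb Rf_i'$ for every $i$.**

Let $g$ and $g'$ witness that $f$ and $f'$ are sorted. Choose $v\in S^\circ$ whose matrix from $f$ to $f'$ has nonzero leading principal minors. Then $v=l\,\delta\,r$, where $r$ is unit upper triangular in $f$, the map $\delta$ sends each $\mathbb Rf_i$ to $\mathbb Rf_i'$, and $l$ is unit lower triangular in $f'$.

The strict ordering of the eigenvalues gives
$$l_n:=g'^{\,n}l\,g'^{-n}\to I,\qquad r_n:=g^{-n}r\,g^n\to I .$$
For large $n$, both $g'l_n^{-1}$ and $r_n^{-1}g$ lie in $S^\circ$. Hence so does
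$$(g'l_n^{-1})(g'^{\,n}v\,g^n)(r_n^{-1}g)=g'^{\,n+1}\delta\,g^{n+1},$$
which has the required property.

**Step 3. Proof of (a).**

Fix a sorted basis $f$. The permutations of the lines $\mathbb Rf_i$ induced by elements of $S^\circ$ are closed under composition. They include the transposition $(q\ \ q{+}1)$ whenever gap $q$ closes. To see this, use Step 2 to go from $f$ to the basis of Step 1, and then from the exchanged basis back to $f$.

If all gaps close, some element of $S^\circ$ therefore permutes the $N$ lines cyclically. Its $2N$-th power is a positive scalar, so $I\in S^\circ$. A semigroup containing a neighborhood of $I$ contains the connected group $GL^+(H)$.

**Step 4. Proof of (b).**

Now we can permute the first $N-1$ lines cyclically. With $H_f=\operatorname{span}(f_1,\dots,f_{N-1})$, an even power gives $I_{H_f}\oplus\tau\in S^\circ$ for some $\tau>0$. If $\tau\ge1$, this element closes gap $N-1$, and (a) applies. So assume $\tau<1$.

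Products of elements near $I_{H_f}\oplus\tau$ show that, for each $A\in GL^+(H_f)$, some $A\oplus\tau'$ lies in $S$. Multiplying by powers of $I_{H_f}\oplus\tau$ gives $A\oplus0\in\operatorname{cl}S$.

It remains to pass to the splitting $H'\oplus\mathbb R\phi_N$. Choose $u,v\in S^\circ$ with $\phi_N\notin uH_f$ and $v^{-1}f_N\notin H'$. In this splitting, the maps $u(A\oplus0)v$ have the form
$$\begin{pmatrix}T&T\zeta\\ \xi T&\xi T\zeta\end{pmatrix},$$
where $\xi$ and $\zeta$ are fixed and $T$ ranges over one connected component of $GL(H')$. Write $\bar K^0=B\oplus b$. Then $\det B>0$, and $b^nB^{-n}\to0$ because $\omega_{N-1}<\omega_N$.

Replace $T$ by $B^{-n}T$, multiply on the left by $(\bar K^0)^n$, and let $n\to\infty$. This removes the bottom row. Next replace $T$ by $TB^{-n}$, multiply on the right by $(\bar K^0)^n$, and let $n\to\infty$. This gives $T\oplus0\in\operatorname{cl}S$ for every $T$ in that component. Products of two such $T$ cover $GL^+(H')$. ∎

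## B Proofs of the Results on General Graphs

### B.1 Proof of Theorem 3

We use the rank-one eigenvalue shift of Brauer (1952). Fix $q$, and let $\phi=\phi_{q+1}$ attain its maximum at $x^+$ and its minimum at $x^-$. Put
$$p=\frac{\phi-\phi(x^-)\mathbf 1}{\phi(x^+)-\phi(x^-)},\qquad Q_0=p\,\mathbf e_{x^+}^\top+(\mathbf 1-p)\,\mathbf e_{x^-}^\top .$$
Then $Q_0$ is stochastic, and $\bar Q_0$ fixes $\phi$ and has range $\mathbb R\phi$. Take
$$t=\rho_B(\omega_{q+1}-\omega_q)/\rho_U\in[0,1),\qquad Q=tQ_0+(1-t)\mathbf 1\mathbf 1^\top/c .$$

Let $K=\rho_AI+\rho_BP+\rho_UQ$ and $\theta_j=\rho_A+\rho_B(1-\omega_j)>0$. The map $\bar K$ acts on $\mathbb R\phi$ by $\theta_{q+1}+\rho_Ut=\theta_q$. On $H/\mathbb R\phi$ its eigenvalues are the $\theta_j$ with $j\neq q+1$. So $K\in\Omega_{\rm free}$ and $\lambda_q(\bar K)=\lambda_{q+1}(\bar K)$.

The map $K\mapsto\bar K$ from matrices with row sums $1$ onto $\operatorname{End}(H)$ is open. Hence $\bar K\in S^\circ$, every gap closes, and Theorem 2(a) applies.

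*The $4\times4$ grid.* Split the eigenvectors of $P$ by their signs $\epsilon_1,\epsilon_2$ under the two reflections. In one quadrant, let $a$ be the value at the corner, $b_1,b_2$ the values on the sides, and $z$ the inner value. The eigenvalue equations are
$$\lambda a=\frac{b_1+b_2}2,\qquad\lambda b_i=\frac{2a+3\epsilon_ib_i+4z}9,\qquad\lambda z=\frac{3(b_1+b_2)+4(\epsilon_1+\epsilon_2)z}{14}.$$
The signs $(+,+)$ give $1$, $1/3$ and $(-1\pm\sqrt{57})/21$. The signs $(-,-)$ give the negatives of these. Each mixed choice gives $0,0,\pm\sqrt{11/21}$. Therefore
$$\Gamma=\sqrt{11/21}-(1+\sqrt{57})/21<0.32 .$$

*The $m\times m$ grid.* The symmetric matrix $M_{xy}=w_{xy}/\sqrt{d_xd_y}$ is similar to $P$. On vectors supported in $\{4,\dots,m-3\}^2$, it acts as one quarter of the adjacency matrix. Let
$$g(x)=\prod_{i=1}^2\sin\frac{\pi(x_i-3)}{m-5}$$
on this square, and let $g=0$ elsewhere. For each of the four unit steps $\sigma$,
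$$\|g(\cdot+\sigma)-g\|_2\le\frac{\pi}{m-5}\|g\|_2 .$$
Thus $u(x)=g(x)e^{i\vartheta(x_1+x_2)}$ satisfies $\|(M-\cos\vartheta)u\|_2\le\frac\pi{m-5}\|u\|_2$. Every point of $[-1,1]$ is therefore within $\pi/(m-5)$ of the spectrum. ∎

### B.2 Proof of Theorem 4

**Paths and rings.** The obstruction is the classical variation-diminishing property (Gantmacher and Krein, 2002). Let $\tilde z$ be the piecewise linear interpolant of $z\in\mathbb R^c$, and let $r_x=1-K_{xx}<1/2$. Then $(Kz)_x$ is a convex combination of the values $\tilde z(x\pm r_x)$, with only one term at an endpoint of a path. Hence
$$(Kz)_x=\tilde z(\xi_x)\quad\text{for some }\xi_x\text{ with }|\xi_x-x|<1/2 .$$
The points $\xi_x$ are in the same order as the vertices. So $K$ preserves the non-decreasing vectors on a path and the cyclically unimodal vectors on a ring. Both sets define closed cones in $H$, which $\operatorname{cl}S$ also preserves.

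On a path, apply $(\bar K^0)^n$ to a generic increasing vector and normalize. The limit is a nonzero non-decreasing vector in $H'$, and no element of $\operatorname{cl}S$ sends it to its negative. On a ring, $\phi_1$ is unimodal. The second harmonic $\phi_3$ lies in $H'$ and changes sign four times, since $c\ge5$. So no element of $\operatorname{cl}S$ sends $\phi_1$ to $\phi_3$. This proves (a).

**Other graphs.** We work in $\Omega_1$. For $x\sim y$ and small $t>0$, the matrix $I+tE_{xy}$ is a limit of kernels in $\Omega_1$. Taking powers and limits shows that its induced map lies in $\operatorname{cl}S$ for every $t\in[0,1]$. Acting on measures, this matrix moves a fraction $t$ of the mass at $x$ to $y$.

Some vertex $v$ has three distinct neighbors $a_1,a_2,a_3$. We use $v$ like the empty square of a sliding puzzle (Wilson, 1974). Given $q\le N-2$, choose a set $B$ of $q+2\le c-1$ vertices that contains the $a_i$ and omits $v$. Perform the following moves.

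1. Empty each vertex outside $B$ into a neighbor closer to $B$, in order of decreasing distance from $B$.
2. For $i=1,2,3$, move a small fraction $t$ from $a_i$ to $v$, and then move everything from $v$ to $a_{i+1}$, with indices modulo $3$.

The product sends every measure to one supported on $B$. It fixes the point masses at the $q-1$ vertices of $B\setminus\{a_1,a_2,a_3\}$. On the triple it is a stochastic matrix $I+t(C-I)+O(t^2)$, where $C$ is the cyclic shift. Its eigenvalues are therefore $1$ with multiplicity $q$, the pair
$$1-t+te^{\pm2\pi i/3}+O(t^2),$$
and zeros. Passing to $H$ removes one eigenvalue $1$, so the induced map rotates at $q$. By Corollary 9, gaps $1,\dots,N-2$ close. For bipartite $\mathcal G$, Theorem 2(b) gives near universality.

If $\mathcal G$ contains an odd cycle $y_1,\dots,y_k$, consider $I+t\sum_iE_{y_iy_{i+1}}$ for small $t>0$. It is a limit of kernels in $\Omega_1$. Its eigenvalues are $1$ and the numbers $1-t+te^{2\pi ij/k}$. Since $k$ is odd, it rotates at $N-1$. Theorem 2(a) gives universality.

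**The bipartite obstruction.** Call $z$ *separated* if its minimum on the first side exceeds its maximum on the second. Let $x$ and $y$ attain this minimum and this maximum. For $K\in\Omega_{\rm edge}$,
$$(Kz)_x-(Kz)_y\le(K_{xx}+K_{yy}-1)(z_x-z_y).$$
Since $K_{xx}+K_{yy}>1$, a vector that is not separated never becomes separated. Exactly one of $\pm\phi_N$ is separated, and $GL^+(H)$ can map either to the other. So $\Omega_{\rm edge}$ is not universal. ∎

### B.3 Proof of Theorem 5

We use a cone argument of the kind familiar from inertial manifolds (Mallet-Paret and Sell, 1988). Put
$$\Delta=I-K^0,\quad\mu=\beta\omega_q,\quad\nu=\beta\omega_{q+1},\quad\eta'=\eta\sqrt{2\beta},\quad\varepsilon=2\eta'\sqrt\nu .$$
Then $\kappa=2\varepsilon/(\nu-\mu)$. The hypothesis gives $\varepsilon<(\nu-\mu)/2$, and hence $2\eta'<\sqrt\nu$.

For $K\in\Omega_\eta$, the matrix $E=K-K^0$ satisfies $(EZ)_x=\sum_{y\sim x}E_{xy}(z_y-z_x)$. Jensen's inequality gives
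$$\|EZ\|^2\le\eta^2\beta^2\sum_{x,y}w_{xy}|z_y-z_x|^2=\eta'^2\langle Z,\Delta Z\rangle .$$
Write $\bar Z=X+Y$ and $\langle Y,\Delta Y\rangle=s^2\|Y\|^2$ with $\nu\le s^2<1$. Then
$$2\|EZ\|\le\varepsilon\|X\|+2\eta's\|Y\|,\qquad\|K^0X\|\ge(1-\mu)\|X\|,$$
$$\|K^0Y\|\le\sqrt{(1-\nu)(1-s^2)}\,\|Y\|\le\Big(1-\frac{\nu+s^2}2\Big)\|Y\| .$$

The function $2\eta's-s^2/2$ decreases for $s\ge\sqrt\nu$. So the components $X',Y'$ of $KZ$ satisfy, for $t\in[\kappa,1]$,
$$\|Y'\|-t\|X'\|\le(1-\nu+\varepsilon)\|Y\|-t\theta_t\|X\|\le\theta_t\big(\|Y\|-t\|X\|\big),$$
where $\theta_t=1-\mu-\varepsilon/t$. The last step uses $\theta_t\ge\theta_\kappa=1-(\mu+\nu)/2>1-\nu+\varepsilon>0$.

Apply this with $t=1$ to the single column $Z^{(0)}a$, for which $\|Y\|-\|X\|<0$. It gives $\|X^{(L)}\|\ge c_0\theta_1^L$ for some $c_0>0$. Applied with $t=\kappa$ to $Z^{(0)}$, it gives $\|Y^{(L)}\|-\kappa\|X^{(L)}\|\le C_0\theta_\kappa^L$ for some $C_0\ge0$. Since $\theta_\kappa<\theta_1$, the theorem follows. ∎

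### B.4 Proof of Corollary 7

Fix $R>0$. We first show that every $\bar Z\neq0$ can be sent into the open set $\{\|Y\|>R\|X\|\}$. After applying a generic element of $S^\circ$, we may assume that the $H'$-component of $\bar Z$ is nonzero. Choose a rank-one map $T$ on $H'$ that has range $\mathbb R\phi_{N-1}$ and does not annihilate this component. It is a limit of maps in $GL^+(H')$, so $T\oplus0\in\operatorname{cl}S$. A sufficiently close element of $S$ does what we need.

Success is an open condition in $\bar Z$ and the kernels jointly. By compactness of the unit sphere, there are $L_0$ and $p>0$ such that, from every nonzero state, the ratio exceeds $R$ within $L_0$ further layers with probability at least $p$. The kernels are invertible, so the state never vanishes. By the conditional Borel–Cantelli lemma, the ratio exceeds $R$ infinitely often almost surely. Intersect these events over integers $R$. ∎

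## C Proofs of the Results on the Torus

### C.1 Product Kernels

In Sections C.1 to C.3, assume $m\ge2000$ and $\eta\ge2000/m$. Put $h=2\pi/m$ and $\epsilon=150h$, so that $\epsilon<1/2$ and $2\epsilon<\eta$.

Let $\mathcal P$ be the compact convex set of pairs $p=(s,b)$ in which $s\in[1-\epsilon,1]$ and $b:\mathbb Z\to[-\epsilon,\epsilon]$ is odd and $m$-periodic. Define
$$(P_bu)_x=\frac{1+b_x}2u_{x+1}+\frac{1-b_x}2u_{x-1},\qquad\Delta_p=s(I-P_b).$$
Since $b$ is odd, $\prod_x(1+b_x)=\prod_x(1-b_x)$ over a period. So $P_b$ is reversible on the ring $\mathbb Z/m\mathbb Z$. The eigenvalues of $\Delta_p$ on the ring,
$$0=\mu_0(p)<\mu_1(p)\le\dots\le\mu_{m-1}(p)\le2,$$
are real and continuous in $p$. At the balanced point $o=(1,0)$ they are the numbers $1-\cos(jh)$.

For $p,p'\in\mathcal P$, put
$$K(p,p')=I-\frac\beta2\big(\Delta_p\otimes I+I\otimes\Delta_{p'}\big).$$
Its nonzero entries differ from those of $K^0=K(o,o)$ by a relative error of at most $2\epsilon$, and its diagonal is at least $1-\beta$. Hence $K(p,p')\in\Omega_\eta$. It is reversible, and its eigenvalues are the positive numbers $1-\frac\beta2(\mu_i(p)+\mu_j(p'))$.

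### C.2 A Tie Closes a Gap

**Lemma 10.** *If $K=K(p,p')$ has $\lambda_q(\bar K)=\lambda_{q+1}(\bar K)$, then gap $q$ closes in $\Omega_\eta$.*

*Proof.* Let $\lambda\in(0,1)$ be the common value, $V\subset\mathbb R^c$ its eigenspace, and $k=\dim V$. Take a basis $f_1,\dots,f_k$ of $V$ that is orthonormal for the reversible measure $\varpi$ of $K$. For vertices $x,y$ of the torus, put
$$v_x=(f_1(x),\dots,f_k(x))^\top,\qquad G_{xy}=v_xv_y^\top .$$
For $E$ in $\mathcal T=\operatorname{span}\{E_{xy}:x\sim y\}$, let $\hat E=(\langle f_i,Ef_j\rangle_\varpi)_{i,j}$ be its compression to $V$. Let $\mathfrak g$ be the Lie algebra generated by these compressions.

**Step 1. An equivalence relation.** We have
$$\hat E_{xy}=\varpi_x(G_{xy}-G_{xx}),\qquad\sum_{y\sim x}K_{xy}\hat E_{xy}=(\lambda-1)\varpi_xG_{xx}.$$
So $\mathfrak g$ contains every $G_{xx}$, and every $G_{xy}$ with $x\sim y$.

On $\Sigma=\{x:v_x\ne0\}$, write $x\approx y$ if both $G_{xy}$ and $G_{yx}$ lie in $\mathfrak g$. This is an equivalence relation, because
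$$[G_{xy},G_{yz}]=|v_y|^2G_{xz}-(v_x\cdot v_z)G_{yy}.$$
Adjacent points of $\Sigma$ are equivalent. So are points with $\gamma=v_x\cdot v_y\neq0$, because
$$[G_{xx},G_{yy}]=\gamma(G_{xy}-G_{yx}),\qquad[G_{xx},G_{xy}-G_{yx}]=|v_x|^2(G_{xy}+G_{yx})-2\gamma G_{xx}.$$

The orthogonal projection onto $V$ has entries $(v_x\cdot v_y)\varpi_y$. It therefore commutes with multiplication by the indicator of any equivalence class $C$. Thus $1_Cf\in V$ for every $f\in V$.

**Step 2. There is only one equivalence class.** The space $V$ is spanned by products $f=\varphi\otimes\chi$ of ring eigenvectors. A ring eigenvector never vanishes at two consecutive points.

Suppose that $\varphi(i)=0$ and $\chi(j)\ne0$. The vertex $(i,j)$ then has exactly two neighbors in the support of $f$, namely $(i\pm1,j)$. The eigenvalue equation for $1_Cf$ at $(i,j)$ prevents $C$ from containing just one of them. The same holds in the other coordinate. Moving along rows and columns, we conclude that the support of $f$ lies in one equivalence class.

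Now take two products $\varphi\otimes\chi$ and $\varphi'\otimes\chi'$ in $V$. If the supports of $\varphi$ and $\varphi'$ meet, then the supports of the two products contain equal or adjacent vertices, so they lie in the same class. The same is true if the supports of $\chi$ and $\chi'$ meet.

Suppose that $\varphi$ and $\varphi'$ have disjoint supports, and pick $i$ with $\varphi'(i)\ne0$. Then $\varphi(i)=0$, so $\varphi(i\pm1)\ne0$ and $\varphi'(i\pm1)=0$. Hence $\varphi'$ has eigenvalue $0$ for $P_b$, and by symmetry so does $\varphi$. Therefore $\varphi\otimes\chi'\in V$. It shares a factor with each of the two products, and so it links their classes.

Thus $\mathfrak g$ contains all the $G_{xy}$. The $v_x$ span $\mathbb R^k$, so $\mathfrak g=\mathfrak{gl}_k$.

**Step 3. From compressions to products.** By (F), every $\Theta\in GL_k^+$ can be written as $\prod_{j=1}^r\exp(\hat E_j/\lambda)$ with $E_j\in\mathcal T$. Put
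$$g_n=\prod_{j=1}^r\lambda^{-n}(K+E_j/n)^n .$$
For large $n$, all the kernels $K+E_j/n$ lie in $\Omega_\eta$, so $\bar g_n\in S$.

Split $\mathbb R^c=V_+\oplus V\oplus V_-$ according to whether the eigenvalue of $K$ is above, equal to, or below $\lambda$, and let $a=\dim V_+$. First-order perturbation theory (Kato, 1966, Chapter II) provides matrices $C_n\to I$ that conjugate $K+E/n$ to block diagonal form, with middle block $\lambda I+\hat E/n+O(n^{-2})$. Consequently
$$\lambda^{-n}(K+E/n)^n=C_n(A_n\oplus\Theta_n\oplus B_n)C_n^{-1},$$
where $A_n^{-1}\to0$, $\Theta_n\to\exp(\hat E/\lambda)$ and $B_n\to0$.

Divide the $i$-th exterior power of this matrix by $\det A_n$. The result converges. The limit acts as $\bigwedge^{i-a}\exp(\hat E/\lambda)$ on the summand $\bigwedge^aV_+\otimes\bigwedge^{i-a}V$, and as zero on all other summands. Multiply these limits over the $r$ factors and take traces. With $D_n$ the product of the $r$ determinants, we obtain coefficient-wise convergence
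$$D_n^{-1}\det(I+zg_n)\longrightarrow z^a\det(I+z\Theta).$$

By Hurwitz's theorem, $a$ eigenvalues of $g_n$ tend to infinity, $k$ tend to the eigenvalues of $\Theta$, and the rest tend to zero. The eigenvalue $\lambda^{-rn}$ of the constants is in the first group. So the middle $k$ eigenvalues occupy the same positions for $\bar g_n$ as $\lambda$ does for $\bar K$, and these positions include $q$ and $q+1$.

Choose $\Theta$ to rotate at the corresponding position. Then $\bar g_n$ rotates at $q$ for large $n$, and Corollary 9 applies. ∎

### C.3 Moving an Eigenvalue of the Ring

**Lemma 11.** *Let $\alpha\in(0,1/5]$ be a multiple of $\pi/m$, and let*
$$0\le\delta\le\min\Big\{\tfrac{15}{16}(1-\cos\alpha),\ 2h\sin\alpha\Big\}.\tag{1}$$
*There is $p=(1,b)\in\mathcal P$, continuous in $\delta$ and equal to $o$ at $\delta=0$, such that:*

1. *$b_x\sin(2\alpha x)\le0$ for all $x$;*
2. *if $\alpha\in h\mathbb Z$, then $1-\cos\alpha-\delta$ is an eigenvalue of $\Delta_p$;*
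3. *if $\pi-\alpha\in h\mathbb Z$, then $1+\cos\alpha+\delta$ is an eigenvalue of $\Delta_p$.*

*Proof.* Put
$$\lambda=\cos\alpha+\delta,\qquad a=\frac\delta{\lambda-\cos3\alpha},\qquad u_x=\cos\alpha x-a\cos3\alpha x .$$
Since $\cos\alpha\ge0.98$,
$$\cos\alpha-\cos3\alpha=4\cos\alpha(1+\cos\alpha)(1-\cos\alpha)\ge7.76(1-\cos\alpha).$$
So (1) gives $0\le a<0.108$. Let $U(y)=4\cos^2y-1$, so that $\sin3y=U(y)\sin y$ and $|U|\le3$. On $\mathbb Z$ we have
$$\lambda u_x-\frac{u_{x+1}+u_{x-1}}2=\delta(\cos\alpha x-\cos3\alpha x)=2\delta\sin(2\alpha x)\sin(\alpha x),$$
$$\frac{u_{x+1}-u_{x-1}}2=-\sin\alpha\,\sin(\alpha x)\,\big[1-aU(\alpha)U(\alpha x)\big].$$

The bracket is at least $1-9a>0.028$. Therefore $P_bu=\lambda u$ on $\mathbb Z$ for
$$b_x=-\frac{2\delta\sin(2\alpha x)}{\sin\alpha\,[1-aU(\alpha)U(\alpha x)]}.$$
This $b$ is odd and $m$-periodic, it satisfies item 1, and $|b_x|\le72\delta/\sin\alpha\le144h\le\epsilon$.

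Note that $u_0\ne0$. If $\alpha\in h\mathbb Z$, then $u$ is $m$-periodic, which gives item 2. If $\pi-\alpha\in h\mathbb Z$, then $(-1)^xu_x$ is $m$-periodic and has eigenvalue $-\lambda$ for $P_b$, which gives item 3. ∎

Write $\tau_i(p)=\mu_{m-1}(p)-\mu_i(p)$ for the distance to the top of the spectrum.

**Corollary 12.** *If $m$ is odd, some $p\in\mathcal P$ has $\tau_{m-2}(p)\ge\frac{15}{16}(1-\cos\frac\pi m)$.*

*Proof.* Apply Lemma 11 with $\alpha=\pi/m$ and $\delta=\frac{15}{16}(1-\cos\alpha)$, which satisfies (1). Item 3 gives $\mu_{m-1}(p)\ge1+\cos\alpha+\delta$.

Let $P'$ be the principal submatrix of $P_b$ on $\{1,\dots,m-1\}$. By item 1, the positive vector $v_x=\sin\alpha x$ satisfies
$$(P'v)_x=v_x\cos\alpha+b_x\sin\alpha\cos\alpha x\le v_x\cos\alpha .$$
So $P'$ has spectral radius at most $\cos\alpha$. Since $P_b$ is diagonally similar to a symmetric matrix, Cauchy interlacing gives $\mu_{m-2}(p)\le1+\cos\alpha$. ∎

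### C.4 Proof of Theorem 6

**Part (a).** The frequencies of the torus are $\sin^2(\pi k_1/m)+\sin^2(\pi k_2/m)$. For $m\ge4$, this gives $\omega_4=\sin^2(\pi/m)$ and $\omega_5=2\omega_4$. So $\kappa=8\eta/\sin(\pi/m)\le3\eta m$, and Theorem 5 applies.

**Part (b).** If $m<2000$, then $\Omega_\eta\supseteq\Omega_1$ and Theorem 4 applies. Assume $m\ge2000$, and suppose that gap $q$ does not close. By Theorem 2, it suffices to show that $m$ is even and $q=N-1$.

By Lemma 10, no $K(p,p')$ has a tie at $q$. So there is always a strict gap between the $q+1$ smallest sums $\mu_i(p)+\mu_j(p')$ and the others. The set $J$ of their index pairs $(i,j)$ is locally constant on the connected set $\mathcal P^2$, and hence constant. It is closed under decreasing either index. Taking $p=p'$ shows that it is symmetric. Since $2\le|J|\le m^2-1$, it contains $(1,0)$ and omits $(m-1,m-1)$.

Below we use the inequality $1-\cos ky\le k^2(1-\cos y)$ for integers $k$.

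**Case 1: $(m-1,0)\notin J$.** There is $i\ge1$ with $(0,i)\in J$ and $(i+1,0)\notin J$. So $\mu_i(p')<\mu_{i+1}(p)$ for all $p,p'$. By compactness, we can choose $\mu^*$ with
$$\max_{\mathcal P}\mu_i<\mu^*<\min_{\mathcal P}\mu_{i+1}.$$
Then $\mu^*$ is not an eigenvalue of any $\Delta_p$. Evaluating at $o$ gives
$$1-\cos(\alpha-h)<\mu^*<1-\cos\alpha$$
for some $\alpha\in h\mathbb Z\cap[2h,\pi]$.

If $\alpha>1/5$, then $s=\mu^*/(1-\cos\alpha)$ lies in $[1-51h,1]$, and $\mu^*$ is an eigenvalue of $\Delta_{(s,0)}$.

If $\alpha\le1/5$, put $\delta=1-\cos\alpha-\mu^*$. Then $0<\delta\le h\sin\alpha$. Also $\mu^*>1-\cos(\alpha/2)\ge(1-\cos\alpha)/4$. So (1) holds, and Lemma 11 makes $\mu^*$ an eigenvalue.

Either way we have a contradiction, so Case 1 cannot occur.

**Case 2: $(m-1,0)\in J$.** There is $i\le m-2$ with $(m-1,i)\in J$ and $(i+1,m-1)\notin J$. So $\tau_{i+1}(p)<\tau_i(p')$ for all $p,p'$. Choose $\tau^*$ with
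$$\max_{\mathcal P}\tau_{i+1}<\tau^*<\min_{\mathcal P}\tau_i .$$
Then
$$\tau_j(p)\ne\tau^*\quad\text{for all }j\text{ and all }p\in\mathcal P.\tag{2}$$

Let $\alpha_0=0$ for even $m$, and $\alpha_0=h/2$ for odd $m$. The eigenvalues of $\Delta_o$ are the numbers $1+\cos\alpha$ with $\alpha\in\{\alpha_0,\alpha_0+h,\dots,\pi\}$. For one such $\alpha\ge\alpha_0+h$,
$$\tau_{i+1}(o)=\cos\alpha_0-\cos(\alpha-h)<\tau^*<\cos\alpha_0-\cos\alpha=\tau_i(o).\tag{3}$$

If $\alpha=h$, then $m$ is even and $i=m-2$, because the top eigenvalue of $\Delta_o$ is then simple. In that case $J$ omits only $(m-1,m-1)$, so $q=N-1$, as required. It remains to rule out every other $\alpha$.

If $\alpha>1/5$, then $s=\tau^*/\tau_i(o)$ lies in $[1-51h,1]$, and $p=(s,0)$ has $\tau_i(p)=\tau^*$. This contradicts (2).

Suppose that $h<\alpha\le1/5$. We claim that
$$\tau^*\ge(1-\cos\alpha)/16.\tag{4}$$
If $\alpha\ge2h$, then (3) gives
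$$\tau^*>\cos\frac\alpha4-\cos\frac\alpha2\ge1-\cos\frac\alpha4\ge\frac{1-\cos\alpha}{16}.$$
Otherwise $m$ is odd and $\alpha=3\pi/m$. Here $\tau_{m-2}(o)=0$, so $i\le m-3$. Corollary 12 then gives
$$\tau^*>\max_{\mathcal P}\tau_{m-2}\ge\frac{15}{16}\Big(1-\cos\frac\pi m\Big)\ge\frac{15}{144}(1-\cos\alpha).$$
This proves (4).

Put $\delta^*=1-\cos\alpha-\tau^*$. By (3),
$$0<\delta^*\le(1-\cos\alpha_0)+h\sin\alpha\le2h\sin\alpha .$$
Together with (4), this shows that every $\delta\in[0,\delta^*]$ satisfies (1). Let $p_\delta$ be given by Lemma 11, and consider the continuous function
$$\delta\longmapsto\mu_{m-1}(p_\delta)-(1+\cos\alpha+\delta).$$
By item 3 of that lemma, each of its values is some $\tau_j(p_\delta)$. At $\delta=0$ it equals $\tau_i(o)>\tau^*$. At $\delta=\delta^*$ it is at most $\tau^*$, because $\mu_{m-1}\le2$. It therefore takes the value $\tau^*$, which contradicts (2).

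Thus every gap closes, except gap $N-1$ when $m$ is even. Theorem 2 completes the proof. ∎
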